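# Learning the Sampling Density of Random Wavelet Features: Minimax Guarantees at Every Critical Point of a Noise-Inflated Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Random wavelet features (RWF) define a non-stationary Gaussian process through a density on scales and shifts, which is tuned by a non-convex marginal likelihood. We prove that this training can be made reliable. We study regression with Gaussian noise on a torus of fixed dimension $d$, with $N$ well-spread inputs and a Gaussian-type wavelet such as the Mexican hat. The density ranges over a nonparametric class of slowly varying histograms, and the working noise variance exceeds the true one by a fixed factor, which may be arbitrarily close to one.

With high probability, *every* critical point gives a posterior whose risk is at most a constant times the best bias–variance bound in the class, plus a term of order $\log N/N$. For random inputs this yields the minimax rate, without logarithmic factors, on Besov balls $B^\beta_{p,\infty}$ with $1\le p\le 2$ and $\beta\ge d/p$, up to any prescribed smoothness. If the signal-to-noise ratio is at most $N$, a density with the same guarantee can be computed in $O(N^{1+\iota})$ operations for every $\iota>0$. The inflation is necessary for this class: without it, even the best critical point overfits in expectation.

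## 1 Introduction

Many regression functions are smooth over most of their domain and irregular in a few places. A Gaussian process (GP) with a kernel fixed in advance cannot exploit this. Its posterior mean is linear in the data, and on spatially inhomogeneous classes both the mean and the posterior miss the optimal rate by a power of $N$ (Donoho and Johnstone, 1998; Agapiou and Wang, 2024). This applies to non-stationary kernels too. The non-stationarity has to be learned.

Kumar and Chakraborty (2026) proposed a convenient way to parametrize it. They draw wavelets with random scales and shifts from a density $p(s,t)$, fit a Bayesian linear model, and tune $p$ by marginal likelihood. Their aim is to obtain the adaptivity of expensive non-stationary models at the cost of random features. Their theory concerns Monte Carlo approximation of a fixed kernel, and leaves open whether the trained model is accurate. A density flexible enough to locate singularities has many parameters, so training may overfit, stop at a poor local optimum, or take too long.

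We resolve all three difficulties for a class of slowly varying densities, in periodic regression with Gaussian noise, well-spread inputs and a slightly inflated noise variance. First, we bound the posterior risk of every density in the class by an oracle term plus a first-order optimality gap. Second, we deduce that all critical points attain minimax rates over a range of inhomogeneous Besov balls. Third, we train the model in almost-linear time. We also show that the inflation cannot be dropped, and that on a step function observed on a grid the model beats every stationary GP by a power of $N$.

The proof rests on closure of the class under pointwise minima and maxima. From any current density, one can move toward the unknown oracle density by at most the current "signal plus noise" level. This move costs no more than the oracle's degrees of freedom, and wavelet localization ensures that it detects whatever the current fit has missed.

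### 1.1 Related Work

**Spatially adaptive estimation.** The rates below are attained by thresholding and by empirical Bayes shrinkage in an orthonormal wavelet basis (Donoho and Johnstone, 1998; Johnstone and Silverman, 2005; Zhang, 2005). Trees and blocks are known devices for removing logarithmic factors (Cohen et al., 2001; Cai, 1999), and we use both. The rates themselves are therefore not new. Our concern is a GP with redundant random features, whose likelihood does not separate across coefficients.

**Marginal likelihood training.** Szabó et al. (2013) and Rousseau and Szabó (2017) prove adaptation for the global maximizer of the marginal likelihood. Their Gaussian examples tune a scale or smoothness parameter. Learning many prior variances is the subject of sparse Bayesian learning (Tipping, 2001; Wipf and Nagarajan, 2008). Local optima and overfitting are well documented (Ober et al., 2021; Johnson et al., 2026). Loh and Wainwright (2015) control all local optima of certain sparse M-estimators under restricted strong convexity. We know of no earlier result giving spatially adaptive minimax rates at every critical point of a GP marginal likelihood.

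**Fast Gaussian processes.** Fast methods exist for likelihood evaluation and for regression with non-stationary or multiresolution kernels (Minden et al., 2017; Kielstra and Lindsey, 2024; Cao et al., 2026). Our running time includes learning the kernel and comes with a statistical guarantee.

## 2 Preliminaries and Background

### 2.1 Regression Model

We observe $f(x_n)$ plus independent $\mathcal N(0,\sigma^2)$ noise at $x_1,\dots,x_N\in\mathbb T^d$. Write $Sg=N^{-1/2}(g(x_n))_{n\le N}$ and $\|g\|_N=\|Sg\|$. The normalized data are
$$y=Sf+\xi,\qquad \xi\sim\mathcal N(0,vI),\qquad v=\sigma^2/N.$$
The model uses a working noise variance $\tau$, and we put $\lambda=\tau/N$. Distances on $\mathbb T^d$ are in the maximum norm.

### 2.2 Wavelet Features

For $\theta=(s,t)\in(0,1]\times\mathbb T^d$, let $\psi_\theta(x)=s^{-d/2}\sum_{k\in\mathbb Z^d}\psi((x-t+k)/s)$. Adjoin a point $*$ with $\psi_*=1$ for the intercept, and call the resulting parameter space $\Theta_\infty$. Let $\mu$ be the measure $ds\,dt/s^{d+1}$ plus a unit atom at $*$.

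**(A1)** The real wavelet $\psi$ has mean zero and an entire extension with $|\psi(x+iy)|\le Ce^{-c|x|^2+C|y|^2}$. Its Fourier transform does not vanish identically on any ray from the origin.

This covers the Mexican hat $(d-|x|^2)e^{-|x|^2/2}$ in every dimension and the real Morlet wavelet for $d=1$.

## 3 Proposed Methodology

### 3.1 Slowly Varying Sampling Densities

Fix $\alpha>d$, put $\kappa=2^\alpha$, and choose integers $J,\ell\ge1$. Consider the dyadic cubes $Q\subset\mathbb T^d$ of levels $0\le j(Q)\le J$. A cube of level $j\ge1$ has the box $\Theta_Q=(2^{-j-\ell-1},2^{-j-\ell}]\times Q$. The root has the box $((2^{-\ell-1},1]\times\mathbb T^d)\cup\{*\}$. These boxes partition the set $\Theta$ consisting of $*$ and all parameters with $s>s_{\min}:=2^{-J-\ell-1}$.

**Definition 3.1.** A vector $w=(w_Q)\ge0$ is *regular* if
$$w_Q\le w_{\mathrm{parent}(Q)}\le\kappa w_Q,\qquad w_Q\le\kappa w_{Q'}\ \text{ whenever $Q,Q'$ have the same level and touch.}$$
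The class $\mathcal W$ consists of the regular vectors with $w_Q\le1$ at level $J$.

Regular vectors include the constants and are closed under positive multiples, sums, minima and maxima. A nonzero regular vector is strictly positive. The class $\mathcal W$ is a polytope with largest element $\bar w_Q=\kappa^{J-j(Q)}$. We view $w$ as the function equal to $w_Q$ on $\Theta_Q$. It represents the sampling density $p(s,t)\propto w(s,t)s^{-d-1}$, together with an amplitude.

### 3.2 Sampling and Training

Draw $\theta_1,\dots,\theta_D$ independently from $\mu$ normalized on $\Theta$, independently of the data, and put $\hat\mu=\frac{\mu(\Theta)}D\sum_i\delta_{\theta_i}$. The features are drawn once, and $w$ acts through importance weights. The prior is the centered GP with kernel $\lambda\int w(\theta)\psi_\theta(x)\psi_\theta(x')\,d\hat\mu$. Define
$$A_Q=\int_{\Theta_Q}(S\psi_\theta)(S\psi_\theta)^\top d\hat\mu,\qquad K_w=\sum_Qw_QA_Q,\qquad R_w=(I+K_w)^{-1}.$$
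Write $H(K)=K(I+K)^{-1}$, and let $\mathrm{df}(w)=\operatorname{tr}H(K_w)$ be the degrees of freedom. Up to an additive constant and a positive factor, the negative log marginal likelihood is
$$L(w)=y^\top R_wy+\lambda\log\det(I+K_w).$$

Let $\Pi_w$ be the posterior, $\hat f_w$ its mean, and $r=R_wy=y-S\hat f_w$ the residual. The first-order gain from moving toward $u$ is
$$\Gamma_w(u)=-\nabla L(w)\cdot(u-w)=r^\top K_{u-w}r-\lambda\operatorname{tr}(R_wK_{u-w}).$$
We define the *gap*
$$G(w)=\max\{\Gamma_w(u):u\in\mathcal W,\ u\le2w+1\}\ge0.$$
The constraint $u\le2w+1$ is inactive near $w$. Hence $G(w)=0$ exactly when $w$ is a first-order *critical point* of $L$ on $\mathcal W$. Every local minimizer is critical.

**Algorithm 1** (a local version of the method of Frank and Wolfe, 1956).

1. Draw the features and set $w=0$.
2. Repeat $\lceil\log^4N\rceil$ times: find $u$ attaining $G(w)$, and replace $w$ by $w+(u-w)/\log N$.
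3. Return the iterate with the smallest computed gap, and its posterior.

### 3.3 Practical Considerations

Let $\mathcal T$ be the real trigonometric polynomials with frequencies $|k|_\infty\le2^J\log N$. We assume:

**(A2)** $C_X^{-1}\|q\|_2^2\le\|q\|_N^2\le C_X\|q\|_2^2$ for all $q\in\mathcal T$.

**(A3)** $D\ge2^{Jd}\log^{4d+6}N$.

Suppose $2^{Jd}\le N/\log^{d+2}N$ and $N$ is large. Then (A2) holds on a regular grid. It also holds with probability at least $1-1/N$ for independent inputs whose density is bounded above and away from zero (Appendix A.1). A default that needs no knowledge of $f$ is $2^{Jd}\asymp N/\log^{4d+6}N$, which allows $D\le N$.

## 4 Theoretical Analysis

Fix $\epsilon\in(0,1]$. Throughout, (A1)–(A3) hold, $\ell$ is a fixed integer exceeding a constant $\ell_0(d,\psi,C_X,\alpha,\epsilon)$, and $N$ is sufficiently large. Constants $c,C$ and the threshold on $N$ may depend on these fixed quantities, but not on $J$, $D$ or $f$.

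### 4.1 An Oracle Inequality at Every Critical Point

Let
$$\|h\|_w^2=\min\Big\{\int\varphi^2/w\,d\hat\mu:\ h=\int\varphi(\theta)\psi_\theta\,d\hat\mu\Big\}$$
be the squared reproducing kernel norm. For $w=0$, only $h=0$ is allowed. Define
$$\mathrm{Risk}(w)=\mathbb E_{h\sim\Pi_w}\|h-f\|_N^2=\|\hat f_w-f\|_N^2+\lambda\,\mathrm{df}(w),$$
$$\mathcal B=\min_{a\in\mathcal W}\min_g\big\{\|f-g\|_N^2+\|g\|_a^2+\lambda\,\mathrm{df}(a)\big\}+\lambda\log N.$$
The expression in braces is the usual bias–variance bound for kernel regression. It is minimized with knowledge of $f$.

**Theorem 4.1 (No bad critical points).** For every $f$, with probability at least $1-1/N$ over the features and the noise,
$$\mathrm{Risk}(w)+\|\hat f_w\|_w^2\le C\big(\mathcal B+G(w)\big)$$
simultaneously for all $w\in\mathcal W$ and all $\tau\ge(1+\epsilon)\sigma^2$. In particular, every critical point has risk at most $C\mathcal B$.

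(Proof in Appendix A.3.) Since the bound is uniform in $\tau$, one may use a data-dependent overestimate of $\sigma^2$.

### 4.2 Spatially Adaptive Minimax Rates

**Theorem 4.2 (Besov rates).** Let the inputs be independent with a common density bounded above and away from zero. Let $1\le p\le2$, $\beta'=\beta-d/p+d/2>0$ and $2\beta+d<\alpha$. Assume
$$2^{J\beta'}\ge N^{\beta/(2\beta+d)},\qquad 2^{Jd}\le N/\log^{d+2}N,\qquad(1+\epsilon)\sigma^2\le\tau\le\tau_{\max}.$$
Let $\|f\|_{B^\beta_{p,\infty}}\le1$ and $x\ge1$. With probability at least $1-2/N-1/x$, every $w\in\mathcal W$ with $G(w)\le3\mathcal B$, and hence every critical point, satisfies
$$\mathbb E_{h\sim\Pi_w}\|h-f\|_2^2\le Cx\,N^{-2\beta/(2\beta+d)}.$$
Here the constants also depend on $\beta,p,\sigma,\tau_{\max}$ and the density bounds.

(Proof in Appendix A.4.) This is the minimax rate (Donoho and Johnstone, 1998). The default $J$ meets the conditions whenever $d/p\le\beta<(\alpha-d)/2$, so one procedure adapts to all these balls. Balls with $p>2$ are covered by inclusion in the case $p=2$.

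### 4.3 Computational Complexity

We charge unit cost for real arithmetic, random draws, and evaluation of fixed functions such as $\psi$ and the Fourier symbols in Appendix A.1.

**Theorem 4.3 (Almost-linear training).** Let $\tau\ge(1+\epsilon)\sigma^2$ and $\|f\|_N^2\le N\tau$. On the event of Theorem 4.1, Algorithm 1 returns $w$ with $G(w)\le3\mathcal B$. Suppose also that $D=\lceil2^{Jd}\log^{4d+6}N\rceil$. Then for every $\iota>0$ an inexact implementation has the same guarantee, uses $O(N^{1+\iota})$ operations, and has additional failure probability at most $1/N$.

(Proof in Appendix A.5.)

### 4.4 Lower Bounds

**Proposition 4.4 (Inflation is necessary).** If $0<\tau\le\sigma^2$, then for every $f$,
$$\mathbb E\inf_{w:\,G(w)=0}\mathrm{Risk}(w)\ge c\,\tau\,2^{Jd}/N.$$

(Proof in Appendix A.6.) With the default $J$ and $\tau=\sigma^2$, this lower bound decays only like a power of $1/\log N$.

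**Proposition 4.5 (Separation from stationary kernels).** Let $d=1$, $N$ be even, $x_n=n/N$ and $f=\mathbf 1_{[0,1/2)}$. Fix $\sigma>0$, $\tau\ge(1+\epsilon)\sigma^2$, $\alpha>2$ and $\rho<1-1/\alpha$, on which the constants may depend.

1. With the default $J$ and probability at least $1-1/N$, every critical point has $\mathrm{Risk}(w)\le CN^{-\rho}$.
2. We have $\mathbb E\inf\|\hat f-f\|_N^2\ge cN^{-1/2}$, where the infimum is over the posterior means of all centered stationary GPs on $\mathbb T$, with all working noise variances.

(Proof in Appendix A.7.) In part 2 the kernel may be chosen with knowledge of both $y$ and $f$.

## 5 Conclusion

For slowly varying sampling densities and a slightly inflated noise variance, every critical point of the RWF marginal likelihood satisfies an oracle inequality, and a point of the same quality can be found in almost-linear time. The results assume a periodic domain of fixed dimension, Gaussian noise and well-spread inputs. The constants, including $\ell_0$, may be large, and we report no experiments. We make no claim about unrestricted densities or about the coverage of credible sets.

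## Appendix A: Proofs

We write $\zeta$ for any *negligible* quantity, meaning one that is $O(N^{-A})$ for every $A$. By (A2), $2^{Jd}\le N$, so $\kappa^J$ and $\mu(\Theta)\asymp2^{Jd}$ are at most polynomial in $N$. We use the standard identities
$$z^\top R_wz=\min_h\{\|z-Sh\|^2+\|h\|_w^2\},\qquad\|\hat f_w\|_w^2=r^\top K_wr.$$

We also use two concentration bounds.

* (Tropp, 2012.) Suppose independent positive semidefinite $n\times n$ matrices have norm at most $b$, and their sum has mean $I$. Then the spectrum of the sum lies in $[1/2,2]$ except with probability $2ne^{-c/b}$.
* (Laurent and Massart, 2000.) If $0\preceq M\preceq I$ and $\delta,x>0$, then $\xi^\top M\xi\le v[(1+\delta)\operatorname{tr}M+(2+1/\delta)x]$ except with probability $e^{-x}$. Likewise $\xi^\top M\xi\ge v[(1-\delta)\operatorname{tr}M-x/\delta]$ except with probability $e^{-x}$.

### A.1 Wavelet Preliminaries

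For random inputs, apply Tropp's bound to the empirical Gram matrix of a basis of $\mathcal T$ that is orthonormal for the input law. Here $b\le C\dim\mathcal T/N\le C/\log^2N$, which gives (A2).

A *cell* is either $\{*\}$ or a set $(2^{-i-1},2^{-i}]\times Q'$, where $Q'$ is a dyadic cube of level $i\le J+\ell$. Each box is a union of boundedly many cells. Let $\bar K_b$ be defined like $K_b$, with $\mu$ in place of $\hat\mu$.

**Lemma A.1 (Sampling).**

(a) Let $h=\int\varphi\psi_\theta\,d\hat\mu$ and $q\in\mathcal T$. Each of $\|h-q\|_2$ and $\|h-q\|_N$ is at most $\sqrt{C_X}$ times the other, plus $\zeta\|\varphi\|_{L_2(\hat\mu)}$.

(b) We have $\|S\psi_\theta\|\le C$ on $\Theta$. On each cell and for every $n$, the map $\theta\mapsto S\psi_\theta$ is uniformly within $Ce^{-cn}$ of an $\mathbb R^N$-valued polynomial of degree at most $n$ in each coordinate.

(c) Except with negligible probability, $\mu(U)/2\le\hat\mu(U)\le2\mu(U)$ for all cells $U$, and $\bar K_b\preceq8K_b+\zeta I$ for all vectors $0\le b\le2\kappa^J$.

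*Proof.* (a) Shifting the contour in (A1) gives $|\hat\psi(\omega)|\le Ce^{-c|\omega|^2}$. For $s>s_{\min}$ and frequencies $k$ outside $\mathcal T$, we have $s|k|\ge c\log N$. So $\psi_\theta$ is uniformly within $\zeta$ of its projection onto $\mathcal T$. Now apply (A2).

(b) The same argument shows that the periodized Gaussians $s^{-d/2}\sum_ke^{-c|x-t+k|^2/s^2}$ have bounded $\|\cdot\|_N$ norm. By (A1), constant multiples of these functions dominate $|\psi_\theta|$ for complex $\theta$ within distance $c2^{-i}$ of a cell of level $i$. Thus $S\psi_\theta$ is holomorphic and bounded on a fixed neighborhood of the rescaled cell. Its tensor Chebyshev coefficients therefore decay geometrically.

(c) Take $n=\lceil\log^2N\rceil$. Expansion in Legendre polynomials shows that scalar polynomials of this coordinate degree satisfy $\sup_U\pi^2\le C(n+1)^{2d+2}\int_U\pi^2d\mu$. By (A3), Tropp's bound applies to their Gram matrix with $b\le C/\log^2N$. Hence, except with negligible probability, $\int_U\pi^2d\hat\mu$ is within a factor of two of $\int_U\pi^2d\mu$ for all $\pi$ and $U$.

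Approximating $z^\top S\psi_\theta$ by (b) now gives
$$\int_U(z^\top S\psi_\theta)^2d\mu\le8\int_U(z^\top S\psi_\theta)^2d\hat\mu+\zeta\|z\|^2.$$
Multiply by the weights and sum over cells. ∎

From now on we condition on the event in (c).

**A dual wavelet.** Let $\chi\ge0$ be smooth, radial, and positive exactly on $1/2<|\omega|<1$. By (A1) and analyticity of $\hat\psi$, the function $m(\omega)=\int_0^\infty(\chi|\hat\psi|^2)(s\omega)\,ds/s$ is positive for $\omega\ne0$. Let $\tilde\psi$ have Fourier transform $\chi\hat\psi/m$, and put $\tilde\psi_*=1$. Define
$$\mathcal Vg(\theta)=\langle g,\tilde\psi_\theta\rangle,\qquad Tg=\int_\Theta\mathcal Vg(\theta)\,\psi_\theta\,d\mu.$$

A Fourier series computation shows that $T$ multiplies frequency $k\ne0$ by $\int_{s_{\min}}^\infty(\chi|\hat\psi|^2/m)(sk)\,ds/s$ and preserves constants. This symbol is a fixed smooth function of $s_{\min}k$ with values in $[0,1]$. It equals one for $|s_{\min}k|\le1/2$ and zero for $|s_{\min}k|\ge1$. In particular $Tg\in\mathcal T$. Parseval's identity, with Cauchy–Schwarz in $s$ for the second bound, gives
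$$\int_{\Theta_\infty}|\mathcal Vg|^2d\mu\asymp\|g\|_2^2,\qquad\|g-Tg\|_2^2\le C\int_{s\le s_{\min}}|\mathcal Vg|^2d\mu.\tag{1}$$

Extend each $w$ to $s\le s_{\min}$ by its value on the level-$J$ cube containing $t$. The next lemma uses the almost-diagonal method of Frazier and Jawerth (1990).

**Lemma A.2 (One transform for all densities).** For every $w\in\mathcal W$,
$$\int_{\Theta_\infty}\frac{|\mathcal Vh|^2}{w}\,d\mu+\|h-Th\|_N^2\le C\|h\|_w^2\qquad(w\ne0),\tag{2}$$
$$(STg)^\top R_w(STg)\le C\int_\Theta\frac{|\mathcal Vg|^2}{1+w}\,d\mu\qquad(g\in L_2).\tag{3}$$
There are also constants $B\ge1$ and $c_0>0$, independent of $\ell$, such that for every $\eta>0$,
$$K_1\preceq BI,\qquad\operatorname{tr}A_Q\ge c_02^{\ell d},\qquad\sum_Q(w_Q\wedge\eta)\le\frac{1+\eta B}{c_02^{\ell d}}\,\mathrm{df}(w).\tag{4}$$

*Proof.* The intercept is orthogonal to all wavelets and contributes a bounded one-dimensional block, so we omit it. For $\theta=(s,t)$ and $\theta'=(s',t')$, put $\rho=s/s'$ and $\Lambda=1+\rho+|t-t'|/s'$.

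Let $j,j'$ be the levels of the cubes that determine $w(\theta),w(\theta')$. Their ancestors at level $i=\min(j,j',\lfloor\log_2(1/|t-t'|)\rfloor)$ coincide or touch. Also $2^{j'-i}\le2\Lambda$. Regularity gives
$$w(\theta)\le\kappa^{1+j'-i}w(\theta')\le\kappa^2\Lambda^\alpha w(\theta').$$

Since $\hat\psi(0)=0$, every $\omega$-derivative of $\hat\psi(\rho\omega)$ is $O(\rho(1+\rho)^{-A})$ on the support of $\chi$, for every $A$. Integration by parts in Plancherel's formula, followed by periodization, gives $|\langle\psi_\theta,\tilde\psi_{\theta'}\rangle|\le C_A\rho^{d/2+1}\Lambda^{-A}$. Hence
$$\sqrt{w(\theta)/w(\theta')}\,|\langle\psi_\theta,\tilde\psi_{\theta'}\rangle|\le k(\theta,\theta'):=C\rho^{d/2+1}\Lambda^{-d-2}.$$
Integrating over shifts and using $\int_0^\infty(1+\rho)^{-2}d\rho<\infty$, we get
$$\int k\,s^{d/2}\,d\mu(\theta)\le Cs'^{\,d/2},\qquad\int k\,s'^{\,d/2}\,d\mu(\theta')\le Cs^{d/2}.$$
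As $\theta$ ranges over a cell, $k$ changes by a bounded factor. So the first bound also holds with $\hat\mu$. Schur's test now bounds the integral in (2), with a constant independent of $\ell$. Since $w\le1$ for $s\le s_{\min}$, the rest of (2) follows from (1) and Lemma A.1(a).

Taking $w=1$ and using (1) gives $\|h\|_N^2\le B\|h\|_{w=1}^2$, which means $K_1\preceq BI$. Lemma A.1(c) then gives $\bar K_{1+w}\preceq C(I+K_w)$. By Cauchy–Schwarz,
$$(z^\top STg)^2\le z^\top\bar K_{1+w}z\int_\Theta\frac{|\mathcal Vg|^2}{1+w}\,d\mu.$$
The choice $z=R_wSTg$ yields (3).

For small $s$, $\|\psi_\theta\|_2$ is bounded below, and so is $\|\psi_\theta\|_N$ on $\Theta$. Every box contains $2^{\ell d}$ cells with $s\le2^{-\ell}$. This gives the trace bound for large $\ell$. Finally, $K_{w\wedge\eta}\preceq\eta BI$ implies $\operatorname{tr}K_{w\wedge\eta}\le(1+\eta B)\,\mathrm{df}(w)$, which completes (4). ∎

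### A.2 Uniform Control of the Noise

Define $\delta$ by $(1+\delta)^6=1+\epsilon/2$, and put
$$\eta=\delta/B,\qquad\nu=(1+\delta)^4v,\qquad\vartheta=\frac{1+\epsilon/2}{1+\epsilon}<1.$$
If $\tau\ge(1+\epsilon)\sigma^2$, then $(1+\delta)^2\nu\le\vartheta\lambda$.

**Lemma A.3.** With probability at least $1-N^{-2}$, for all $w\in\mathcal W$, all $h$ and all $z\in\mathbb R$,
$$2\,|\xi^\top S(h-zf)|\le\|h-zf\|_N^2+\|h\|_w^2+\nu\,\mathrm{df}(w)+C_0v\log N.\tag{5}$$
In particular, $\xi^\top H(K_w)\xi\le\nu\,\mathrm{df}(w)+C_0v\log N$.

*Proof.* Let $P$ project onto the orthogonal complement of $Sf$. Split $S(h-zf)$ along $P$ and $I-P$, and maximize each part. The left side of (5), minus the first two terms on the right, is then at most
$$\|(I-P)\xi\|^2+\xi^\top H(PK_wP)\xi.$$
The first term is at most $Cv\log N$ except with probability $N^{-3}$.

*Reduction to finitely many matrices.* For $0<x\le1$, the set $T_x=\{Q:w_Q\ge x\eta\}$ is a rooted subtree or is empty. Let $u$ be $w$ rounded up to the grid $\{\eta(1+\delta)^i:i\ge0\}$ on $T_1$, and zero elsewhere. Put
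$$A=PK_uP,\qquad E_x=\eta PK_{\mathbf 1_{T_x\setminus T_1}}P,\qquad E=\int_0^1E_x\,dx.$$
Then $E_x\preceq\delta I$ and $PK_wP\preceq A+E\preceq(1+\delta)PK_wP$. With $R=(I+A)^{-1}$, Woodbury's identity gives
$$(1+\delta)^{-1}RER\preceq H(A+E)-H(A)\preceq RER.$$
The map $H$ is operator monotone. So the matrices $M_x=H(A)+RE_xR$ satisfy
$$0\preceq M_x\preceq I,\qquad H(PK_wP)\preceq\int_0^1M_x\,dx,\qquad\int_0^1\operatorname{tr}M_x\,dx\le(1+\delta)^2\,\mathrm{df}(w).$$

*Counting.* The matrix $M_x$ is determined by the pair $(u,T_x)$. There are at most $2^{2^dn}$ rooted subtrees with $n$ vertices. The root value of $u$ has $O(\log N)$ possibilities. Given its parent's value, each other value has boundedly many possibilities. So there are at most $C_1^n\log N$ pairs with $|T_x|=n$.

The Laurent–Massart bound and a union bound give, except with probability $O(N^{-3}\log N)$,
$$\xi^\top M_x\xi\le v\big[(1+\delta)\operatorname{tr}M_x+C_2(|T_x|+\log N)\big]$$
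for all pairs. The constants $C_1,C_2$ do not depend on $\ell$.

By (4),
$$\int_0^1|T_x|\,dx=\eta^{-1}\sum_Q(w_Q\wedge\eta)\le\frac{(1+\delta)\,\mathrm{df}(w)}{\eta c_02^{\ell d}}.$$
Choose $\ell_0$ so that $C_2$ times this bound is at most $\delta\,\mathrm{df}(w)$. Integration over $x$ proves (5). For the last claim, put $z=0$ and optimize over $h$. ∎

### A.3 Proof of Theorem 4.1

**Outline.** (i) Fix an oracle independently of the noise. (ii) Use the gap toward zero to control overfitting. (iii) Use the gap toward a truncated oracle to control underfitting. (iv) Combine the bounds.

**(i) The oracle.** For each integer $k\ge0$, let $(a_k,g_k)$ attain the minimum in $\mathcal B$ for $\lambda=2^kv$, and put $e_k=S(f-Tg_k)$. With total probability at least $1-1/N$, the events of Lemmas A.1 and A.3 hold, $\|\xi\|^2\le2Nv$, and
$$|\xi^\top e_k|\le\|e_k\|\sqrt{2v(k+3\log N)}\quad\text{for all }k.$$
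We work on this event.

Given $\lambda$, take $k$ with $2^kv\le\lambda<2^{k+1}v$, and drop the subscript. Doubling $\lambda$ at most doubles the oracle objective. Together with (2), this gives
$$\|f-g\|_N^2+\|g\|_a^2+\lambda\,\mathrm{df}(a)+\|e\|^2+|\xi^\top e|\le C\mathcal B.\tag{6}$$

**(ii) Overfitting.** Fix $w\in\mathcal W$. Write $G=G(w)$, $\hat f=\hat f_w$, $\Delta=S(\hat f-f)$ and $\mathcal E=\|\Delta\|^2+\|\hat f\|_w^2$. The inequality $\Gamma_w(0)\le G$ gives
$$\lambda\,\mathrm{df}(w)\le\mathcal E+G.\tag{7}$$
Since $r=\xi-\Delta$ and $\|\hat f\|_w^2=r^\top S\hat f$, we have $\mathcal E=\xi^\top\Delta+r^\top Sf$. Apply (5) with $h=\hat f$ and $z=1$, and then (7):
$$(1-\vartheta)\mathcal E\le G+C\mathcal B+2r^\top Sf.\tag{8}$$
By (6),
$$r^\top Sf=r^\top STg+\xi^\top e-\Delta^\top e\le r^\top STg+C\mathcal B+C\sqrt{\mathcal B\mathcal E}.\tag{9}$$

**(iii) Underfitting.** It remains to bound $r^\top STg$. This vanishes if $a=0$, so assume $a\ne0$. Put
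$$u=w\vee\big(a\wedge(2w+1)\big),\qquad b=u-w=\big((a-w)\wedge(1+w)\big)_+.$$
Closure under minima and maxima gives $u\in\mathcal W$, and $u\le2w+1$. Hence
$$r^\top K_br\le G+\lambda\operatorname{tr}(R_wK_b).$$

We have both $K_b\preceq K_a$ and $K_b\preceq B(I+K_w)$. So the $i$th eigenvalue of $R_w^{1/2}K_bR_w^{1/2}$ is at most the smaller of $B$ and the $i$th eigenvalue of $K_a$. It follows that $\operatorname{tr}(R_wK_b)\le(1+B)\,\mathrm{df}(a)$. Lemma A.1(c) and $\|r\|^2\le4Nv+2\mathcal E$ now give
$$r^\top\bar K_br\le C(\mathcal B+G)+\zeta\mathcal E,\qquad r^\top\bar K_wr\le C(\mathcal B+\mathcal E).\tag{10}$$

Next we bound $\mathcal Vg$ in two weighted norms. By (2), $\int|\mathcal Vg|^2/a\,d\mu\le C\mathcal B$. Writing $g=(g-\hat f)+\hat f$ and using (1), (2) and Lemma A.1(a), we also get
$$\int\frac{|\mathcal Vg|^2}{1+w}\,d\mu\le C\|g-\hat f\|_2^2+C\|\hat f\|_w^2\le C(\mathcal B+\mathcal E).$$

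Split the integral $r^\top STg=\int_\Theta\mathcal Vg(\theta)\,r^\top S\psi_\theta\,d\mu$ into two regions. On $\{a\ge2w\}$ we have $1/b\le2/a+1/(1+w)$, and we apply Cauchy–Schwarz with weight $b$. On $\{a<2w\}$ we apply it with weight $a$, which is at most $2w$ there. By (10),
$$r^\top STg\le C\sqrt{(\mathcal B+\mathcal E)(\mathcal B+G+\zeta\mathcal E)}+C\sqrt{\mathcal B(\mathcal B+\mathcal E)}.$$

**(iv) Conclusion.** Insert this bound into (9) and (8). For large $N$, Young's inequality absorbs the terms containing $\mathcal E$ into the left side. Thus $\mathcal E\le C(\mathcal B+G)$, and (7) completes the proof. ∎

### A.4 Proof of Theorem 4.2

**Lemma A.4.** Every $a\in\mathcal W$ satisfies $\mathrm{df}(a)\le C\sum_Q(a_Q\wedge1)$.

*Proof.* If $a_Q\ge\kappa^k$ with $k\ge0$, then $j(Q)+k\le J$. All $2^{dk}$ descendants of $Q$ in generation $k$ have weight at least one. Hence $\#\{a\ge\kappa^k\}\le2^{-dk}\#\{a\ge1\}$.

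On each cell of a box with $\kappa^k\le a_Q<\kappa^{k+1}$, apply Lemma A.1(b) with degree $C(k+1)$, so that the squared error is at most $1/a_Q$. Let $V$ be the span of the coefficient vectors of all these polynomials. Then
$$\dim V\le C\sum_k(k+1)^{d+1}2^{-dk}\,\#\{a\ge1\}\le C\,\#\{a\ge1\}.$$
If $P$ projects onto $V^\perp$, then $\operatorname{tr}(PK_a)\le C\sum_Q(a_Q\wedge1)$. Finally, $\mathrm{df}(a)\le\dim V+\operatorname{tr}(PK_a)$. ∎

**Lemma A.5.** Let $0<p\le2$, $\beta'=\beta-d/p+d/2>0$, $2\beta+d<\alpha$ and $\lambda\asymp1/N$. Put $E_Q=\int_{\Theta_Q}|\mathcal Vf|^2d\mu$, and suppose
$$\sum_{j(Q)=j}E_Q^{p/2}\le C2^{-jp\beta'}\qquad(0\le j\le J).\tag{11}$$
Then $\mathcal B\le C\big(N^{-2\beta/(2\beta+d)}+2^{-2J\beta'}+\|f-Tf\|_N^2\big)$.

*Proof.* Choose $j_*$ with $2^{-j_*(2\beta+d)}\asymp\lambda$. Put $m=2^{j_*d}$ and $z_P=E_P/\lambda$. Then $\lambda m\asymp N^{-2\beta/(2\beta+d)}$, and (11) becomes
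$$\sum_{j(P)=i}z_P^{p/2}\le Cm\,2^{-(i-j_*)p\beta'}.\tag{12}$$

For cubes $P,Q$, let $n_P(Q)=1+2^{j(Q)}(2^{-j(P)}+\operatorname{dist}(P,Q))$. Passing from $Q$ to its parent does not increase $n_P$. Passing to a child, or to a touching cube of the same level, at most doubles it. So $b^P=\kappa\,n_P^{-\alpha}$ is regular, and $b^P_P=1$. Define
$$a=\bar w\wedge\max_{P:\,z_P\ge1}z_Pb^P\in\mathcal W,$$
where an empty maximum is zero.

*Bias.* We have $E_Q/(1+a_Q)\le\lambda(z_Q\wedge1)+E_Q/\bar w_Q$. For the first term, count cubes at levels up to $j_*$ and use (12) above that level. This gives $\sum_Q(z_Q\wedge1)\le Cm$. For the second, (11) implies $\sum_{j(Q)=j}E_Q\le C2^{-2j\beta'}$. Since $\alpha>2\beta'$, we get $\sum_QE_Q/\bar w_Q\le C2^{-2J\beta'}$. By (3),
$$(Sf)^\top R_a(Sf)\le2\|f-Tf\|_N^2+C\lambda m+C2^{-2J\beta'}.$$

*Degrees of freedom.* Fix $P$ of level $i$ with $z=z_P\ge1$. At level $j$, at most $Cx^d$ cubes have $n_P\le x$, and all have $n_P\ge2^{j-i}$. Therefore
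$$\sum_{j(Q)=j}(zb_Q^P\wedge1)\le Cz^{d/\alpha}\min\{1,(z^{1/\alpha}2^{i-j})^{\alpha-d}\}.$$
Pick $\rho$ with $d/\alpha<\rho<d/(2\beta+d)$. The condition $\beta'>0$ gives $\rho<p/2$. The sum of the last display over $j\ge j_*$ is at most $Cz^\rho(1+(i-j_*)_+)$. Levels below $j_*$ contain $O(m)$ cubes, so
$$\sum_Q(a_Q\wedge1)\le Cm+C\sum_{P:\,z_P\ge1}z_P^\rho\big(1+(j(P)-j_*)_+\big).$$
For $j(P)>j_*$, use $z_P^\rho\le z_P^{p/2}$ and (12) to get a total of $O(m)$. For $j(P)=j_*-k$ with $k\ge0$, Hölder's inequality and (12) give $\sum z_P^\rho\le Cm2^{-k(d-(2\beta+d)\rho)}$. This also sums to $O(m)$. Lemma A.4 yields $\mathrm{df}(a)\le Cm$. ∎

*Proof of Theorem 4.2.* The Besov assumption says that the $j$th Littlewood–Paley block of $f$ has $L_p$ norm $O(2^{-j\beta})$. On boxes of level $j$ we have $\mathcal Vf=\mathcal Vf_j$, where $f_j$ is a sum of boundedly many neighboring blocks. Let $t_Q$ be the center of $Q$. Decay of $\tilde\psi$ gives
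$$E_Q^{1/2}\le C2^{jd/2}\int|f_j(x)|\,(1+2^j|x-t_Q|)^{-d-1}dx.$$
Raise this to the power $p\ge1$, apply Jensen's inequality, and sum over $Q$. The result is $\sum_QE_Q^{p/2}\le C2^{jd(1-p/2)}\|f_j\|_p^p$, which gives (11).

The embedding $B^\beta_{p,\infty}\subset B^{\beta'}_{2,\infty}$ gives $\|f-Tf\|_2^2\le C2^{-2J\beta'}$. By Markov's inequality, $\|f-Tf\|_N^2\le Cx2^{-2J\beta'}$ except with probability $1/x$. Lemma A.5 and Theorem 4.1 therefore bound $\mathrm{Risk}(w)+\|\hat f_w\|_w^2$ by $CxN^{-2\beta/(2\beta+d)}$.

To pass to $L_2$, project onto $\mathcal T$ as in Lemma A.1(a). The posterior covariance is dominated by the prior covariance. So the part of $h-\hat f_w$ outside $\mathcal T$ has mean square at most $\zeta\lambda$ in both norms. Thus
$$\mathbb E_{\Pi_w}\|h-Tf\|_2^2\le C\,\mathbb E_{\Pi_w}\|h-Tf\|_N^2+\zeta(\|\hat f_w\|_w^2+\lambda).$$
The triangle inequality finishes the proof. ∎

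### A.5 Proof of Theorem 4.3

Use the notation and event of Appendix A.3. Put $F=\mathcal B+G(w)$ and
$$\Sigma(u)=r^\top K_ur+\lambda\operatorname{tr}(R_wK_u).$$
Theorem 4.1 gives $\mathcal E+\lambda\,\mathrm{df}(w)+\Sigma(w)\le CF$. Call $u\in\mathcal W$ *feasible* if $u\le2w+1$.

**(i) Useful moves are small.** We claim that every feasible $u$ satisfies
$$\Gamma_w(u)+c\,\Sigma(u)\le CF.\tag{13}$$
Put $b=u\wedge1$, so that $u\le2w+b$. Since $K_{\eta b}\preceq\delta I$, Lemma A.3 applied to $\eta b$ gives
$$\xi^\top K_b\xi\le(1+\delta)\nu\operatorname{tr}K_b+Cv\log N.$$
Also,
$$r^\top K_br\le(1+\delta)\xi^\top K_b\xi+C\mathcal E,\qquad\operatorname{tr}K_b\le\operatorname{tr}(R_wK_u)+B\,\mathrm{df}(w).$$
Together these give $r^\top K_ur\le\vartheta\lambda\operatorname{tr}(R_wK_u)+CF$. On the other hand, $\Gamma_w(u)\le r^\top K_ur-\lambda\operatorname{tr}(R_wK_u)+CF$. Thus (13) holds for any $c>0$ with $(1+c)\vartheta\le1-c$.

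**(ii) Convergence with inexact steps.** Suppose each iteration produces a feasible $u$ and a computed gap $\hat G$ with
$$\Gamma_w(u)\ge G-F/4,\qquad|\hat G-G|\le F/4.\tag{14}$$
Exact steps satisfy this.

Let $\gamma=1/\log N$ and $w^+=w+\gamma(u-w)$. The resolvent identity and concavity of $\log\det$ give
$$L(w^+)\le L(w)-\gamma\Gamma_w(u)+\gamma^2X,\qquad X=r^\top K_{u-w}R_{w^+}K_{u-w}r.$$
Since $|u-w|\le1+w$ and $w^+\ge w/2$, we have $K_{|u-w|}\preceq2B(I+K_{w^+})$. With $z=R_{w^+}K_{u-w}r$, Cauchy–Schwarz gives
$$X^2\le(z^\top K_{|u-w|}z)(r^\top K_{|u-w|}r)\le2BX\,(\Sigma(u)+\Sigma(w)).$$
By (13) and (14), $X\le CF$. Whenever $G\ge\mathcal B$, it follows that
$$L(w^+)\le L(w)-c\gamma F.\tag{15}$$

Now define
$$\Phi(w)=L(w)-\|\xi\|^2+C_0v\log N=\mathcal E-2\xi^\top\Delta+\lambda\log\det(I+K_w)+C_0v\log N.$$
Because $\|K_w\|\le B\kappa^J$, we have $\mathrm{df}(w)\le\log\det(I+K_w)\le C\,\mathrm{df}(w)\log N$. So (5) gives $0\le\Phi(w)\le CF\log N$ and $\Phi(0)\le CN^2\lambda$.

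While $G\ge\mathcal B$, (15) multiplies $\Phi$ by at most $1-c/\log^2N$. It also forces $\Phi(w)\ge c\gamma\mathcal B\ge c\lambda$. Hence an iterate with $G<\mathcal B$ occurs within $O(\log^3N)$ steps. Its computed gap is at most $3\mathcal B/2$. By (14), the returned iterate has $G\le7\mathcal B/3$.

It remains to achieve (14) in $N^{1+\iota}$ operations up to logarithmic factors. This suffices because $\iota>0$ is arbitrary.

**(iii) Linear systems.** The value $\psi_{s,t}(x_n)$ is negligible when $|x_n-t|>s\log N$. Each cell contains polylogarithmically many features. So $K_w$, and the weighted feature matrix $Z_w$ with $Z_wZ_w^\top=K_w$, can be applied with negligible error in $N\operatorname{polylog}N$ operations.

We use a multilevel preconditioner, in the spirit of Dahmen and Kunoth (1992). Let $\mathcal A:\mathbb R^N\to\mathcal T$ be least-squares fitting, and define $M_w$ by
$$z^\top M_wz=\|z-ST\mathcal Az\|^2+\int_\Theta\frac{|\mathcal V\mathcal Az|^2}{1+w}\,d\mu.$$
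By (3), $R_w\preceq CM_w$.

For the converse, write $z=z'+Sh$ with $\|z'\|^2+\|h\|_w^2=z^\top R_wz$. By (A2) and (1), $z'^\top M_wz'\le C\|z'\|^2$. Also $\|\mathcal ASh-h\|_2\le\zeta\|h\|_w$, so (2) gives $(Sh)^\top M_w(Sh)\le C\|h\|_w^2$. Hence $M_w\preceq CR_w$.

The matrix $M_w$ can be applied quickly.

* The nonuniform FFT applies $S|_{\mathcal T}$ and its adjoint with negligible error in $N\operatorname{polylog}N$ operations (Dutt and Rokhlin, 1993).
* By (A2), a Neumann series of polylogarithmic length then applies $\mathcal A$ and its adjoint. The operator $T$ is a Fourier multiplier.
* At a fixed scale, the operator in the integral consists of two Fourier multipliers and multiplication by a step function on a dyadic grid. On $\mathcal T$, FFTs apply it in $O(N\log N)$ operations.
* On each octave this operator is smooth in $\log s$, with each derivative bounded uniformly in operator norm. Gaussian quadrature with $\lceil N^\iota\rceil$ nodes therefore has negligible error.

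Negligible errors preserve $M_w\asymp R_w$, because $R_w\succeq N^{-C}I$. Richardson iteration preconditioned by $M_w$, with step $1/\log N$, then applies $R_w$ with negligible error in $\lceil\log^3N\rceil$ steps.

**(iv) Gradients.** One solve gives $r$, and hence all the values $r^\top A_Qr$. For independent standard Gaussian vectors $z_1,z_2$, the vector $z=R_w(z_1+Z_wz_2)$ has law $\mathcal N(0,R_w)$ (compare Papandreou and Yuille, 2010). Thus $\mathbb E\,z^\top A_Qz=\operatorname{tr}(R_wA_Q)$.

By the Laurent–Massart bounds, averaging $\lceil\log^4N\rceil$ fresh copies estimates all these traces to relative error $1/\log N$, except with negligible probability. Since $\|y\|^2\le CN^2\lambda$, the numerical errors contribute at most $\lambda$ in total. We obtain an affine function $\hat\Gamma$ such that, for all feasible $u$,
$$|\hat\Gamma(u)-\Gamma_w(u)|\le\frac{\Sigma(u)+\Sigma(w)}{\log N}+\lambda\le\frac{\Sigma(u)+CF}{\log N}.\tag{16}$$

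**(v) The linear program.** Put $n=\lceil\log N\rceil$. Restrict each $u_Q$ to the values $\kappa^{i/n}$, $i\in\mathbb Z$, between a grid point $u_{\min}\in[1/(\kappa N),1/N]$ and $\kappa^J$. There are $O(\log^2N)$ such values.

In the binary variables $\mathbf 1\{u_Q\ge\kappa^{i/n}\}$, the objective is affine, and each constraint either fixes a variable or is an implication between two variables. This is a maximum-weight closure problem, which reduces to one minimum cut (Picard, 1976; Hochbaum and Naor, 1994). The graph has $O(N\log^2N)$ edges.

Rounding the weights to multiples of $\lambda/N^2$ costs at most $\lambda$ in the objective and gives polynomially bounded integer capacities. For such capacities, a minimum cut in a graph with $m$ edges can be found in $m^{1+o(1)}$ time (van den Brand et al., 2023). Let $\hat u$ be the resulting solution, and put $\hat G=\hat\Gamma(\hat u)$.

To check (14), let $u^*$ attain $G$. By (13), $\Sigma(u^*)\le CF$. Round $u^*\vee u_{\min}$ down to the grid to get $u_0$. Rounding is monotone and commutes with multiplication by $\kappa$, so $u_0$ is feasible. Moreover,
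$$|u_0-u^*|\le Cu^*/\log N+1/N,\qquad\Sigma(1)\le C(N\lambda+\mathcal E).$$
Hence $\Sigma(|u_0-u^*|)\le CF/\log N$. By (16),
$$\hat\Gamma(\hat u)\ge\hat\Gamma(u_0)-\lambda\ge G-CF/\log N.$$
Combining this with (13) and (16) gives $\Sigma(\hat u)\le CF$. Then (16) shows that both $\Gamma_w(\hat u)$ and $\hat G$ are within $CF/\log N$ of $G$. This proves (14). ∎

### A.6 Proof of Proposition 4.4

Put $m=2^{Jd}$ and $X_Q=\xi^\top A_Q\xi-v\operatorname{tr}A_Q$. By (4) and Lemma A.1(b), $\operatorname{tr}A_Q\asymp1$, and a subspace of bounded dimension carries half of this trace. So $\mathbb EX_Q^2=2v^2\|A_Q\|_F^2\ge cv^2$. Centered Gaussian quadratic forms satisfy $\mathbb EX_Q^4\le15(\mathbb EX_Q^2)^2$. Hölder's inequality then gives $\mathbb E(X_Q)_+=\frac12\mathbb E|X_Q|\ge cv$.

Let $b_Q=1/\kappa$ if $j(Q)=J$ and $X_Q\le0$, and let $b_Q=1$ otherwise. Then $b\in\mathcal W$. The variable $Y=\xi^\top K_b\xi-v\operatorname{tr}K_b$ satisfies $\mathbb EY\ge cvm$.

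Let $w$ be any critical point. Put $U=\{Q:w_Q=\bar w_Q\}$ and $b'=b\mathbf 1_{U^c}$. For small $\gamma>0$, we have $(w+\gamma b)\wedge\bar w=w+\gamma b'\in\mathcal W$. Criticality and $\lambda\le v$ give
$$r^\top K_{b'}r\le\lambda\operatorname{tr}(R_wK_{b'})\le v\operatorname{tr}K_b.$$
Since $r=\xi-\Delta$, it follows that
$$Y\le\xi^\top K_{\mathbf 1_U}\xi+2\xi^\top K_{b'}\Delta.$$
By (4), $|U|\le C\,\mathrm{df}(w)$. Cauchy–Schwarz now gives
$$Y\le CV\sqrt{\|\Delta\|^2+v\,\mathrm{df}(w)},\qquad V^2=\xi^\top K_1\xi+v^{-1}\sum_Q(\xi^\top A_Q\xi)^2.$$

Neither $Y$ nor $V$ depends on $w$, and $\mathbb EV^2\le Cvm$. Take the infimum over critical points, then take expectations and apply Cauchy–Schwarz. This yields
$$\mathbb E\inf_w\{\|\Delta\|^2+v\,\mathrm{df}(w)\}\ge cvm.$$
The risk is at least $\lambda/v$ times the expression in braces. The feature event on which we conditioned has probability at least $1/2$, so the claim follows. ∎

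### A.7 Proof of Proposition 4.5

*Part 1.* The dual wavelet has mean zero and rapid decay. For $Q$ of level $j$ and every $A$, this gives
$$E_Q\le C_A2^{-j}\big(1+2^j\operatorname{dist}(Q,\{0,1/2\})\big)^{-A}.$$
So (11) holds for every $0<p\le2$, with $\beta=1/p$ and $\beta'=1/2$.

The operator $T$ is convolution with a rapidly decaying kernel of integral one at scale $s_{\min}$. Hence $|f-Tf|(x)\le C(1+2^J\operatorname{dist}(x,\{0,1/2\}))^{-2}$, and $\|f-Tf\|_N^2\le C2^{-J}$. Choose $\beta\in[1/2,(\alpha-1)/2)$ with $2\beta/(2\beta+1)\ge\rho$. Then apply Lemma A.5 and Theorem 4.1.

*Part 2.* A stationary kernel gives a real symmetric circulant matrix. Its posterior mean multiplies each discrete Fourier coefficient $Y_k$ of $y$ by a real number.

Let $F_k$ be the coefficients of $Sf$ under the unitary transform. For odd $k<N/2$,
$$|F_k|=\frac1{N\sin(\pi k/N)}\in\Big[\frac1{\pi k},\frac1{2k}\Big],$$
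and $Y_k-F_k$ is a circular complex Gaussian with variance $v$. If $k\ge\sqrt N/(2\sigma)$, then $|F_k|\le\sqrt v$. With probability bounded below, the line $\mathbb RY_k$ then makes an angle of at least $\pi/4$ with $F_k$. Therefore
$$\mathbb E\inf\|\hat f-f\|_N^2\ \ge\ \sum_k\mathbb E\operatorname{dist}(F_k,\mathbb RY_k)^2\ \ge\ c\sum_{\substack{k\text{ odd}\\ \sqrt N/(2\sigma)\le k<N/2}}k^{-2}\ \ge\ cN^{-1/2}.\qquad∎$$
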